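# Tight Query Bounds for the Residual Automata Learner NL\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of equivalence queries (EQs) asked by NL\* [4], the learner for residual finite automata that underlies the symbolic learner of Chubachi et al. [5, 6]. If the target has $n$ residual languages and is accepted by a non-deterministic automaton with $k$ states, NL\* asks $O(n\min\{n,k^2\})$ EQs. For $n\ge128$ and $k\ge 8\log_2 n$, an adversarial teacher attains this bound on a target with at most $k$ prime residuals, over an alphabet that grows with $n$. Over two letters, we give targets on which NL\* asks $\Omega(n^2)$ EQs *whichever counterexamples the teacher returns*, whereas L\* [1] asks at most $n$. On the same targets, the symbolic learner with an exhaustive predicate learner extends its table $\Omega(n^2)$ times.

**Author Keywords**

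MAT learning algorithms; residual finite automata; observation tables; query complexity.

## 1 Introduction

Angluin's algorithm L\* [1] learns a regular language from a *minimally adequate teacher* (MAT), who answers membership queries (MQs) and equivalence queries (EQs). It asks at most $n$ EQs, where $n$ is the number of residual languages of the target, that is, the size of its minimum deterministic automaton.

Denis et al. [7] introduced *residual finite automata* (RFAs), which have a canonical form and can be exponentially smaller than deterministic automata. Bollig et al. [4] gave a MAT learner NL\* for them. Chubachi et al. [5, 6] extended it to *residual symbolic finite automata*, whose transitions carry predicates over a large alphabet.

The known guarantees for these learners are weaker than those for their deterministic counterparts. For NL\* they are $O(n^2)$ EQs and $O(n^3m|\Sigma|)$ MQs, where $\Sigma$ is the alphabet and $m$ is the length of the longest counterexample. Yet residual learners asked fewer queries in experiments [4, 6]. Chubachi et al. [5] close their paper with this discrepancy, which suggests two questions:

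- Is the quadratic bound only a weakness of the analysis?
- Does a small non-deterministic automaton for the target guarantee fewer queries?

To our knowledge, neither a superlinear lower bound on the EQs of NL\* nor an improvement of the quadratic upper bound has been published. This paper answers both questions.

1. If the target is accepted by a non-deterministic automaton with $k$ states, NL\* asks $O(n\min\{n,k^2\})$ EQs (Theorem 1). When non-determinism saves exponentially many states, this is $O(n\log^2n)$.
2. There are targets over two letters on which NL\* asks $\Omega(n^2)$ EQs for every teacher (Theorem 2). Neither shortest counterexamples nor a cooperative teacher can remove the quadratic cost. A suitable teacher also forces $\Omega(n^3m)$ MQs with $m=\Theta(n)$.
3. The dependence on $k$ in Theorem 1 is optimal for $n\ge128$ and $k\ge8\log_2n$, when the teacher is adversarial and the alphabet may grow (Theorem 3).

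All three results hold however NL\* resolves its own choices. Table 1 compares them with the earlier bounds.

**Table 1: Worst-case numbers of EQs and MQs**

| | Deterministic [1, 9] | NL\* [4] | NL\* (this paper) |
|---|---|---|---|
| EQ | $n$ | $O(n^2)$ | $\Theta(n\min\{n,k^2\})$, with the lower bound as in item 3 |
| MQ | $O(n^2\lvert\Sigma\rvert+n\log m)$ | $O(n^3m\lvert\Sigma\rvert)$ | $O(n^2\min\{n,k^2\}\,m\lvert\Sigma\rvert)$; $\Omega(n^3m)$ on the targets of item 2 |

The lower bounds concern these algorithms and not the learning problem itself. A canonical RFA can be obtained by first learning a deterministic automaton; see Kasprzik [8] for reductions of this kind. Our results measure the cost of the approach of NL\*, which avoids building that automaton.

## 2 Preliminaries

### 2.1 Residual Languages

Let $L\subseteq\Sigma^*$ be a non-empty regular language over a finite alphabet. Its *residuals* are the languages $u^{-1}L=\{v\mid uv\in L\}$, and $Res(L)$ denotes the set of all of them. We call $u^{-1}L$ the residual *of* $u$.

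A member of a family of sets is *prime* in that family if it differs from the union of the members strictly contained in it. As in [5, 7], the empty set is therefore not prime. The *canonical RFA* of $L$ has one state for each prime of $Res(L)$ [7].

For a state $q$ of a non-deterministic finite automaton (NFA), $L_q$ denotes the language accepted from $q$. We use the fooling set argument of Birget [3] in the following form.

**Lemma 1.** *Let $L$ be accepted by an NFA with $k$ states. Let $X_1,\dots,X_p\in Res(L)$ and $v_i\in X_i$. If for all $i\neq j$ we have $v_i\notin X_j$ or $v_j\notin X_i$, then $p\le k$.*

*Proof.* Every residual is a union of languages $L_q$. So there are states $q_i$ with $v_i\in L_{q_i}\subseteq X_i$. If $q_i=q_j$, then $v_i\in X_j$ and $v_j\in X_i$, so $i=j$. ∎

### 2.2 The Algorithm NL\*

NL\* maintains an *observation table*, given by a prefix-closed set $U$ and a suffix-closed set $V$. Both are initially $\{\epsilon\}$. For each $u\in U\cup U\Sigma$, it computes
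$$\mathrm{row}(u)=u^{-1}L\cap V$$
by MQs. We call the residuals of these words *visible*, and we call $X\cap V$ the row of a residual $X$. A row is *prime* if it is prime among the rows of visible residuals.

The algorithm applies the following repairs as long as one is possible. We allow any order and any choice of witnesses.

- *Closure repair.* If $u\in U$, $x\in\Sigma$, and $\mathrm{row}(ux)$ is prime but is not the row of a word in $U$, add $ux$ to $U$.
- *Consistency repair.* If $u,u'\in U$, $x\in\Sigma$ and $v\in V$ satisfy $\mathrm{row}(u')\subseteq\mathrm{row}(u)$, $u'xv\in L$ and $uxv\notin L$, add $xv$ to $V$.

This process terminates [4]. NL\* then asks an EQ on the NFA $\mathcal H=(\Sigma,Q,Q_0,F,\delta)$, where $Q$ is the set of prime rows and
$$Q_0=\{q\in Q\mid q\subseteq\mathrm{row}(\epsilon)\},\qquad F=\{q\in Q\mid\epsilon\in q\},$$
$$\delta(\mathrm{row}(u),x)=\{q\in Q\mid q\subseteq\mathrm{row}(ux)\}\quad(u\in U,\ \mathrm{row}(u)\in Q).$$
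The function $\delta$ is well defined because no repair is possible. If the teacher returns a counterexample, all its suffixes are added to $V$ and the repairs resume.

When a word is added to $U$, its row is non-empty and differs from the rows of all words already in $U$. Hence every word of $U\setminus\{\epsilon\}$ has a non-empty row from then on, and $|U|\le|Res(L)|$.

The next lemma is due to Bollig et al. [4]. Its first three items correspond to Conditions 3, 1 and 2 of [5]. We include a proof because we later need to know what the fourth item depends on.

**Lemma 2.** *Every hypothesis $\mathcal H$ has the following properties.*

1. *$L_q\cap V=q$ for all $q\in Q$, and $L(\mathcal H)\cap V=L\cap V$.*
2. *If $q,q'\in Q$ and $q\subseteq q'$, then $L_q\subseteq L_{q'}$.*
3. *If $u\in U\cup U\Sigma$ and $q\in\delta(Q_0,u)$, then $q\subseteq\mathrm{row}(u)$.*
4. *If $L(\mathcal H)=L$, then $L_{\mathrm{row}(u)}=u^{-1}L$ for each $u\in U$ with a prime row. Moreover, every prime residual is the residual of such a word.*

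*Proof.* (1) Every row is the union of the prime rows it contains. We use induction on the length of a word in $V$, the case of $\epsilon$ being the definition of $F$. Let $q=\mathrm{row}(u)$ with $u\in U$, and let $xv\in V$. Then $xv\in L_q$ iff some prime row inside $\mathrm{row}(ux)$ contains $v$. This holds iff $v\in\mathrm{row}(ux)$, that is, iff $xv\in q$. Taking the union over $Q_0$ gives the second claim.

(2) As no consistency repair is possible, $\delta(q,x)\subseteq\delta(q',x)$ for all $x\in\Sigma$. Also $q\in F$ implies $q'\in F$.

(3) The claim holds for $\epsilon$. If $u,u'\in U$ and $\mathrm{row}(u')\subseteq\mathrm{row}(u)$, then $\mathrm{row}(u'x)\subseteq\mathrm{row}(ux)$. Since $U$ is prefix-closed, the claim follows by induction.

(4) We have $u^{-1}L=\bigcup_{q\in\delta(Q_0,u)}L_q$. By (1), intersecting with $V$ shows that $\mathrm{row}(u)$ is the union of the rows in $\delta(Q_0,u)$. Being prime, it is one of them. By (2) and (3), $u^{-1}L=L_{\mathrm{row}(u)}$. Finally, a prime residual is a union of languages $L_q$, each of which is a residual, so it equals one of them. ∎

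## 3 Upper Bound

Bollig et al. [4] measure the progress of NL\* by changes in the rows, in their inclusions and in their primality. We consider the same changes, but charge each to a single residual. The changes charged to one residual then yield fooling sets.

**Theorem 1.** *Let $n=|Res(L)|$, and let $k$ be the number of states of a smallest NFA for $L$. For every teacher, NL\* asks at most*
$$n+nk+n\min\{n,(k+1)^2\}=O(n\min\{n,k^2\})$$
*EQs. If all counterexamples have length at most $m$, where $m\ge1$, it asks $O(n^2\min\{n,k^2\}\,m|\Sigma|)$ MQs.*

*Proof.* Call the moment of the $t$-th EQ *time $t$*. Let $V_t$ and $R_t$ be the set $V$ and the set of visible residuals at that time. For $X,Y\in Res(L)$, write $X\preceq_tY$ if $X\cap V_t\subseteq Y\cap V_t$. Say that $X$ is *under* $Y$ at time $t$ if $X\in R_t$, $X\preceq_tY$ and $Y\not\preceq_tX$. A visible residual $Y$ has a prime row iff some $v\in Y\cap V_t$ belongs to no residual under $Y$.

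As $t$ increases, $R_t$ grows and $\preceq_t$ shrinks. So the times at which a given $X$ is under a given $Y$ form an interval.

We claim that each step $t$, from time $t$ to time $t+1$, is of one of three types.

- (A) $R_{t+1}\ne R_t$.
- (B) Some $Y\in R_t$ *suffers a loss*: there is $X\in R_t$ with $X\preceq_tY$ and $X\not\preceq_{t+1}Y$.
- (C) Neither (A) nor (B) holds, and some $Y\in R_t$ is *promoted*: its row is prime at time $t+1$ but not at time $t$.

Suppose that (A) and (B) fail. Then the visible residuals and the inclusions between their rows are unchanged, so prime rows stay prime. If no residual is promoted, the two hypotheses are isomorphic, since the transitions of both can be computed from the words in the earlier set $U$. However, the counterexample to the first lies in $V_{t+1}$, and the second classifies it correctly by Lemma 2(1). This contradiction proves the claim.

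There are at most $n-1$ steps of type (A). For the other types, fix a residual $Y$.

*The residual $Y$ suffers a loss in at most $k$ steps.* Let $t_1<\dots<t_p$ be these steps. Choose $X_i\preceq_{t_i}Y$ and $v_i\in(X_i\setminus Y)\cap V_{t_i+1}$. For $j>i$, we have $v_i\in V_{t_j}\setminus Y$ and $X_j\preceq_{t_j}Y$, so $v_i\notin X_j$. Lemma 1 gives $p\le k$.

*The residual $Y$ is promoted in at most $n$ steps of type (C).* Now let $t_1<\dots<t_p$ be these steps. Choose $v_i\in Y\cap V_{t_i+1}$ that belongs to no residual under $Y$ at time $t_i+1$. For $i<p$, the row of $Y$ is not prime at time $t_{i+1}$. So some $X_i$ containing $v_i$ is under $Y$ at time $t_{i+1}$.

This $X_i$ was not under $Y$ at time $t_i+1$. Its interval therefore begins after time $t_i+1$ and no later than time $t_{i+1}$. Hence $X_1,\dots,X_{p-1}$ are distinct. They also differ from $Y$, so $p\le n$.

*The residual $Y$ is promoted in at most $(k+1)^2$ steps of type (C).* The losses of $Y$ divide $t_1,\dots,t_p$ into at most $k+1$ blocks, with no loss of $Y$ inside a block. Let $t_g,\dots,t_h$ be one block. For $g\le i<j\le h$, the residual $X_i$ stays under $Y$ from time $t_{i+1}$ to time $t_j+1$. Thus $v_j\notin X_i$. Lemma 1, applied to the pairs $(X_i,v_i)$ with $g\le i<h$, gives $h-g\le k$. So each block has at most $k+1$ members.

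Summing over $Y$ and adding the first EQ gives the stated bound. The asymptotic form uses $k\le n$. The bound on MQs follows because $|U|\le n$, each counterexample adds at most $m$ words to $V$, and there are at most $nk$ consistency repairs. For the last fact, charge each such repair to the residual $Y$ of its word $u$. It adds a word $v_i\in X_i\setminus Y$ at a moment when the row of $X_i$ is contained in that of $Y$. The argument for losses then bounds the repairs charged to $Y$ by $k$. ∎

## 4 A Quadratic Lower Bound for Every Teacher

A deterministic learner only has to tell $n$ residuals apart, for which $n-1$ suffixes suffice. NL\* also has to refute false inclusions. We construct a target with quadratically many false inclusions, each of which needs its own suffix.

### 4.1 The Target

Let $N\ge3$ and $\Sigma=\{a,b\}$. Put
$$W=\{bb\,a^ib\,a^j\mid i\ge1,\ j\ge0\}.$$
The *class* of $bb\,a^ib\,a^j$ is $(i\bmod N,\ j\bmod N)$. A word of $W$ contains the factor $bb$ only at its beginning. Hence **every word has at most one suffix in $W$**.

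For $0\le i,j<N$, define:

- $A_i$, the words of $W$ whose class has first component $i$;
- $B_j$, the words of $W$ whose class has second component $j$;
- $D_i=W\setminus A_i$.

Thus $B_j\setminus D_i$ is exactly the set of words of class $(i,j)$. Set $K_i=A_i$, $K_{N+i}=B_i$ and $K_{2N+i}=D_i$ for $0\le i<N$. The target is
$$L_N=\bigcup_{p=0}^{3N-1}a^pb\,K_p .$$

Its residuals are the following, where $0\le p<3N$.

- The $3N$ languages $C_p=(a^p)^{-1}L_N$. All their words contain $bbb$.
- The $3N$ languages $K_p=(a^pb)^{-1}L_N$.
- The languages $b^{-1}K_p$, $(bb)^{-1}K_p$ and $(bba^i)^{-1}K_p$ for $i\ge1$. There are at most $3N$ of each kind.
- The languages $a^j(a^N)^*$ for $0\le j<N$, together with $a^*$ and $\emptyset$.

So $6N\le|Res(L_N)|\le16N+2$. No word of a residual in the last two groups contains $bb$. In particular, the $K_p$ are the only residuals that meet $W$.

Let $w_0=bbab\in D_{N-1}$ and $y_p=a^{3N-1-p}b\,w_0\in C_p$. Comparing the lengths of the initial runs of $a$ shows:

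> (†) A residual containing $y_p$ is $C_{p'}$ for some $p'\le p$. If $p'<p$, then $y_{p'}\in C_{p'}\setminus C_p$.

Consequently each $C_p$ is a prime residual. Each $B_j$ is also prime, as it contains no other non-empty residual.

### 4.2 Analysis

**Lemma 3.** *If a hypothesis of NL\* accepts $L_N$, then $V$ contains a word of each of the $N^2$ classes.*

*Proof.* Fix $(i,j)$. By Lemma 2(4), there are $u,u'\in U$ with prime rows such that
$$L_{\mathrm{row}(u)}=u^{-1}L_N=C_{2N+i},\qquad L_{\mathrm{row}(u')}=u'^{-1}L_N=B_j.$$
Suppose $V$ has no word of class $(i,j)$. Then
$$\mathrm{row}(u')=B_j\cap V\subseteq D_i\cap V=\mathrm{row}(ub).$$
So the hypothesis has a $b$-transition from $\mathrm{row}(u)$ to $\mathrm{row}(u')$. This gives $bB_j\subseteq C_{2N+i}$, that is, $B_j\subseteq D_i$, which is false. ∎

It remains to show that NL\* finds few of these words by itself. The reason is that consistency repairs compare only words of $U$, and almost no $D_i$ is ever the residual of such a word.

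**Lemma 4.** *In any run on $L_N$, at most $20N$ consistency repairs add a word of $W$ to $V$.*

*Proof.* We first show that at most three of the $D_i$ ever become residuals of words in $U$. The only word with residual $D_i$ is $a^{2N+i}b$. When it is added, $a^{2N+i}$ and all its prefixes are in $U$, so all the $A_l$ are visible. The row of $D_i$ is the disjoint union of the rows of the $A_l$ with $l\ne i$. As it is prime, exactly one of those rows is non-empty. Thus $V$ meets at most two of the $A_l$.

Apply this to the last such addition. There are $l_1,l_2$ such that $V\cap W\subseteq A_{l_1}\cup A_{l_2}$ up to that moment. During this period, all $D_i$ with $i\notin\{l_1,l_2\}$ have the same row $V\cap W$. So at most one of them is added, which gives at most three in total.

Now consider a consistency repair that adds $xv\in W$. Let $X'$ and $X$ be the residuals of its words $u'$ and $u$. Since $xv\in X'\setminus X$, we have $X'\ne X$, and $X'$ is one of the $K_p$. In particular $u'\neq\epsilon$, so
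$$\emptyset\ne X'\cap V\subseteq X\cap V.$$
Hence $X$ is also one of the $K_p$. The repair destroys this inclusion permanently, so each ordered pair $(X',X)$ occurs at most once.

At most $2\cdot3\cdot3N=18N$ pairs involve some $D_i$. The $A_i$ are pairwise disjoint, and so are the $B_j$. Therefore every other pair has the form $(B_j,A_i)$ or $(A_i,B_j)$. Once the row of $B_j$ meets $A_i$, it is never contained in $A_{i'}$ for $i'\ne i$. So at most $N$ pairs have the first form, and likewise at most $N$ have the second. ∎

**Theorem 2.** *Let $N\ge3$ and $n=|Res(L_N)|$, so that $6N\le n\le16N+2$.*

1. *For every teacher, NL\* asks at least $N^2-20N=\Omega(n^2)$ EQs on $L_N$, and asks MQs on at least $3N^3$ distinct words.*
2. *There is a teacher whose counterexamples have length at most $5N+2$ and who forces MQs on $\Omega(n^4)$ distinct words.*

*Proof.* (1) By Lemma 3, the final set $V$ contains at least $N^2$ words of $W$. By Lemma 4, at most $20N$ of them come from consistency repairs. Each counterexample contributes at most one, which gives the bound on EQs.

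By Lemma 2(4), the final set $U$ contains $a^p$ for all $p<3N$. The words $a^pbv$ with $p<3N$ and $v\in V$ are distinct, and all are queried. This gives at least $3N|V|\ge3N^3$ words.

(2) As $L_N$ has no word of length at most one, the first hypothesis accepts nothing. The teacher returns $y_0$, which puts every $y_p$ into $V$. By (†), from then on the row of a visible $C_p$ is prime and is the row of no other residual. By induction on $p$, at every later EQ we have $a^p\in U$ and $\mathrm{row}(a^p)\in\delta(Q_0,a^p)$ for all $p<3N$. With Lemma 2(3), this gives
$$\delta(Q_0,a^pb)=\{q\in Q\mid q\subseteq K_p\cap V\}.$$

Suppose that $V$ has no word of class $(i,j)$, and let $w$ be the shortest word of that class. Then $B_j\cap V\subseteq D_i\cap V$, so
$$\delta(Q_0,a^{N+j}b)\subseteq\delta(Q_0,a^{2N+i}b).$$
But $a^{N+j}bw\in L_N$ and $a^{2N+i}bw\notin L_N$. So one of these two words is a counterexample, and the teacher returns it. Its length is at most $5N+2$. It adds to $V$ the new words $a^pbw$ for all $p<N$.

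By Lemma 4, this can be repeated at least $N^2-20N-1$ times. Afterwards $|V|=\Omega(N^3)$, so $3N|V|=\Omega(N^4)$ distinct words have been queried.

It remains to check that the teacher can respect the length bound once $V$ contains all classes. Then $V$ separates each residual in the list of Section 4.1 from every residual that does not contain it, as follows.

- For the $K_p$, and for the residuals reached from them by $b$ or $bb$, this follows from the $N^2$ classes and their suffixes.
- For the residuals reached by $bba^i$, it follows from the suffixes obtained by deleting $bba$, together with the suffixes $ba^j$.
- For the subsets of $a^*$, it follows from the suffixes $a^j$.

We apply this only to the prime residuals outside $\{C_p\}$, each of which has a prime row once visible. All are reachable from the $C_p$ through prime residuals, so closure puts them into $U$. Every other non-empty row outside $\{C_p\}$ is a union of their rows. Transitions into these states are therefore exactly those justified by true inclusions, and each of these states accepts its residual.

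Hence the hypothesis accepts all of $L_N$. Any other word it accepts has the form $a^pbw$ with $w\in W$, and the displayed formula for $\delta(Q_0,a^pb)$ forces $p\ge3N$. Such a word cannot be accepted. By (†), an $a$-transition from the row of $C_p$ to the row of $C_{p'}$ has $p'\ge p+1$, so no run survives $a^{3N}$. The hypothesis is thus correct, and no further counterexample is needed. ∎

### 4.3 The Symbolic Learner

The learner of Chubachi et al., specified in full in [6], obtains each transition predicate from an instance of a predicate learner $\Lambda$. Each extension of its table adds at most one word to $V$ and discards all these instances. Its bound of $O(n^4\mathcal E)$ EQs, where $\mathcal E$ bounds the EQs of $\Lambda$, is the product of $O(n^2)$ extensions and $O(n^2\mathcal E)$ EQs between extensions. The first factor cannot be improved.

**Corollary 1.** *Let $\Lambda$ be the predicate learner over $\{a,b\}$ that queries both letters and then proposes the resulting set. With this $\Lambda$, the algorithm of [6] extends its table at least $N^2=\Omega(n^2)$ times on $L_N$, for every teacher.*

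*Proof.* The states of a hypothesis are the words of $U$ whose rows are prime among the rows of $U$. With this $\Lambda$, there is an $x$-transition from $u$ to $u'$ iff $\mathrm{row}(u')\subseteq(ux)^{-1}L_N\cap V$.

The algorithm verifies its Conditions 1–3 before each EQ. They give Lemma 2(2), Lemma 2(3) for $u\in U$, and the first claim of Lemma 2(1). The proof of Lemma 2(4) uses only these facts and primality among the rows of $U$. So Lemma 3 applies to the final hypothesis, and at least $N^2$ words have been added to $V$. ∎

## 5 A Matching Lower Bound for Succinct Targets

In the proof of Theorem 1, losses account for only $nk$ steps. We now show that promotions can account for $\Omega(nk^2)$ steps when $k^2\le n$.

**Theorem 3.** *Let $n\ge128$ and $k\ge8\log_2n$. There is a finite language with at most $n$ residuals, of which at most $k$ are prime, on which some teacher forces NL\* to ask $\Omega(n\min\{n,k^2\})$ EQs. Its alphabet has $O(n\min\{n,k^2\})$ letters.*

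The target has $N=\Theta(n)$ residuals $S_s$, and the run has $r^2$ *epochs*. In each epoch, one counterexample makes a new residual visible, and as a result no $S_s$ has a prime row. The teacher then uses $N$ counterexamples to make their rows prime, one at a time.

### 5.1 The Target

Let $\ell,r\ge2$ and $r^2\le N=2^\ell$. The variable $s$ ranges over $\{0,1\}^\ell$. The variable $e=(i,j)$ ranges over the epochs $\{1,\dots,r\}^2$, ordered lexicographically. We identify the epochs with distinct elements of $\{0,1\}^\ell$, and write $s_t$ and $e_t$ for $t$-th bits.

We use letters $c_{s,e}$, $d_e$, $h_1,\dots,h_r$ and $\#$. We also use a letter $\beta_f$ for each $f\in(\{1,\dots,\ell\}\times\{0,1\})\cup\{o\}$. Define
$$
\begin{aligned}
P_s&=\{\beta_{(t,s_t)}\mid1\le t\le\ell\}\cup\{c_{s',e}\mid s'\ne s,\ e\text{ arbitrary}\}\cup\{d_e\mid e\ne s\},\\
S_s&=P_s\cup\{\beta_o\}\cup\{c_{s,e}\mid e\text{ arbitrary}\},\\
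R_{(i,j)}&=\{c_{s,(i',j')}\mid s\text{ arbitrary},\ i'<i\text{ or }j'<j\}\cup\{h_ih_i\},\\
G_e&=P_e\cup\{\beta_o,d_e\}\cup\#R_e .
\end{aligned}
$$
Let $\mathcal X$ consist of all $P_s$, $S_s$ and $G_e$. We call the subscript of a member of $\mathcal X$ its *code*. Note that
$$c_{s,e'}\in R_e\ \text{ for all } e'<e,\qquad c_{s,e}\notin R_e. \tag{1}$$

To keep the number of primes small, let $\mathcal Y$ consist of the following $2\ell+6r+1$ languages:

- $\{\beta_{(t,z)}\}\cup\{c_{s,e}\mid s_t\ne z\}\cup\{d_e\mid e_t\ne z\}$, for $1\le t\le\ell$ and $z\in\{0,1\}$;
- the set of all letters $d_e$;
- $I_i=\{c_{s,(i,j)}\mid s,j\text{ arbitrary}\}$, $J_j=\{c_{s,(i,j)}\mid s,i\text{ arbitrary}\}$ and $H_i=\{h_ih_i\}$, for $1\le i,j\le r$;
- $\#I_i$, $\#J_j$ and $\#H_i$, for $1\le i,j\le r$.

Each $P_s$ is the union of the languages of the first kind with $z=s_t$. It follows that every member of $\mathcal X$, and every $R_e$, is a union of members of $\mathcal Y\cup\{\{\beta_o\}\}$.

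Each expression $\langle\cdot\rangle$ below denotes a new letter. Put
$$\Gamma=\bigcup_{X\in\mathcal X}\langle X\rangle X,\qquad \Pi=\bigcup_{Y\in\mathcal Y}\langle Y\rangle Y,\qquad L=\langle\Gamma\rangle\Gamma\ \cup\ \langle\Pi\rangle\Pi\ \cup\ \bigcup_f\{\langle f\rangle\beta_f\}.$$

The residuals of $L$ are $L$, $\Gamma$, $\Pi$, the members of $\mathcal X$ and $\mathcal Y$, the $R_e$, the singletons $\{\beta_f\}$, $\{h_i\}$ and $\{\epsilon\}$, and $\emptyset$. By the unions above, every prime is $L$, $\Gamma$, $\Pi$, a member of $\mathcal Y$ or one of those singletons. Therefore
$$|Res(L)|\le2N+2r^2+4\ell+7r+7,\qquad \text{and at most } 4\ell+7r+6 \text{ residuals are prime.}\tag{2}$$

### 5.2 The Teacher

The teacher first returns the words $\langle f\rangle\beta_f$, one for each $f$. Then, for each epoch $e=(i,j)$ in order, it returns

- (a) the word $\langle\Gamma\rangle\langle G_e\rangle d_e$;
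- (b) the words $\langle\Gamma\rangle\langle S_s\rangle c_{s,e}$, one for each $s$;
- (c) if $j=r$, the word $\langle\Gamma\rangle\langle G_e\rangle\#h_ih_i$.

All these words belong to $L$. We call $e$ *open* once its word (a) has been returned. We call a residual *admissible* if it is one of the following:

- $L$ or a singleton;
- $\Gamma$, $P_s$ or $S_s$, provided that some epoch is open;
- $G_e$ or $R_e$, for an open $e$.

Once an epoch is open, $V$ contains every $\beta_f$. Members of $\mathcal X$ with different codes then have incomparable rows.

**Lemma 5.** *As long as the counterexamples form an initial segment of this list, every word of $U$ has an admissible residual and no consistency repair occurs. In particular, $V$ consists of $\epsilon$ and the suffixes of the counterexamples.*

*Proof.* Initially all rows are empty and $U=\{\epsilon\}$, so no repair is possible. After the first counterexample, all words of $U$ have non-empty rows. We assume that the lemma holds so far and examine the next repair.

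*Closure repairs.* A visible residual that is not admissible is $\emptyset$, $\Pi$, $\Gamma$ before any epoch is open, or $G_e$ for an $e$ that is not open. The first three have empty rows.

Consider the last case. We have $d_e\notin V$. The words of $V$ that begin with $\#$ are the $\#h_ih_i$ for which step (c) has occurred, and then all epochs $(i,j)$ are open. So the row of $G_e$ is the union of the strictly smaller rows of $P_e$ and $\{\beta_o\}$. Both of these are visible, so the row of $G_e$ is not prime. Thus a closure repair adds only a word with an admissible residual.

*Consistency repairs.* Let $X'\ne X$ be residuals of words in $U$ with $\emptyset\ne X'\cap V\subseteq X\cap V$. We show that no word $xv$ with $x\in\Sigma$ and $v\in V$ lies in $X'\setminus X$.

- $X'$ is not $L$ or $\Gamma$, since each of these is disjoint from all other residuals.
- If $X'$ is a singleton, its word lies in $V$, so $X'\subseteq X$.
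- If $X'\in\mathcal X$ has code $s$, then $X$ contains all $\beta_{(t,s_t)}$. So $X$ is a member of $\mathcal X$ with code $s$. There are three cases.
  - If $X'=P_s$, then $X'\subseteq X$.
  - If $X'=S_s$, its row was prime when its word entered $U$. That row was therefore not the union of the rows of $P_s$ and $\{\beta_o\}$, so some $c_{s,e}$ lies in $V$. No other member with code $s$ contains this letter, a contradiction.
  - If $X'=G_s$, then $d_s\in V$. No other member with code $s$ contains $d_s$, again a contradiction.
- Otherwise $X'=R_e$ with $e=(i,j)$ open and $e\ne(1,1)$, since $R_{(1,1)}$ is a singleton. Then $V$ contains $c_{s,e'}$ for all $s$ and all $e'<e$. By (1), $X$ contains $c_{s,(1,1)}$ for all $s$, so $X$ is some $S_s$ or some $R_{e'}$.
  - If $X=S_s$, then $X'\setminus X=\{h_ih_i\}$, so $h_ih_i\notin V$. The words $h_i$ and $h_ih_i$ enter $V$ together. Hence $h_i\notin V$, as required.
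  - If $X=R_{e'}$ with $e'=(i',j')$, then (1) excludes $e'<e$. The case $i'>i$ is excluded because it gives $h_ih_i\in V$. So $i'=i$ and $j'>j$, and then $X'\subseteq X$. ∎

**Lemma 6.** *Each word of the list is rejected by the hypothesis to which it is returned.*

*Proof.* We use induction along the list, so that Lemma 5 applies. By the definition of $\mathcal H$:

> (‡) If $\mathcal H$ accepts a word with last letter $y$, then some $u\in U$ with a prime row has $y\in u^{-1}L$. If the preceding letter is $\langle X\rangle$ with $X\in\mathcal X$, then $u$ can be chosen with $\mathrm{row}(u)\subseteq X\cap V$.

The second assertion holds because a word ending in $\langle X\rangle$ has residual $X$ or $\emptyset$.

*The words $\langle f\rangle\beta_f$ and the words (c).* When such a word is returned, the only admissible residual containing its last letter is $\{\beta_f\}$ or $\{h_i\}$, respectively. Its row is still empty, so it is not the residual of a word in $U$. By (‡), the word is rejected.

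*The word (a).* The epoch $e$ is not yet open. Every admissible residual containing $d_e$ is a member of $\mathcal X$ whose code differs from $e$. Its row is not contained in $G_e\cap V$. By (‡), the word is rejected.

We also record the effect of this counterexample. The row of $\Gamma$ is now non-empty and disjoint from all other rows, so closure puts $\langle\Gamma\rangle$ into $U$ if it is not there already. Then $G_e$ is visible. It is the only visible residual whose row contains $d_e$ and is contained in $G_e\cap V$. So its row is prime, and closure puts $\langle\Gamma\rangle\langle G_e\rangle$ into $U$. Hence $R_e$ is visible at all later EQs.

*The words (b).* At the turn of $c_{s,e}$, with $e=(i,j)$, every letter $c_{s,e'}$ in $V$ has $e'<e$. Also $h_ih_i\notin V$. By (1),
$$S_s\cap V=(P_s\cap V)\cup\{\beta_o\}\cup(R_e\cap V).$$
The three rows on the right are visible and strictly smaller, so the row of $S_s$ is not prime.

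Any other admissible residual containing $c_{s,e}$ is of one of two kinds.

- It is a member of $\mathcal X$ whose code differs from $s$.
- It is $R_{(i',j')}$ with $(i',j')\le e$ and $j<j'$. This forces $i'<i$, so its row contains $h_{i'}h_{i'}$.

In both cases its row is not contained in $S_s\cap V$. By (‡), the word is rejected. ∎

*Proof of Theorem 3.* Take
$$\ell=\lfloor\log_2n\rfloor-3,\qquad N=2^\ell,\qquad r=\min\{\lfloor\sqrt N\rfloor,\lfloor k/14\rfloor\}.$$
Then $n/16<N\le n/8$, $N\ge16$ and $r\ge4$. By (2), the number of residuals is at most
$$4N+4\ell+7\sqrt N+7\le8N\le n.$$
The number of primes is at most $(4\ell+6)+7r\le k/2+k/2=k$. The alphabet has $O(Nr^2)$ letters.

By Lemma 6, the teacher can return the entire list. So NL\* asks at least $Nr^2=\Omega(n\min\{n,k^2\})$ EQs. ∎

The canonical RFA is an NFA, so Theorems 1 and 3 combine as follows.

**Corollary 2.** *For $n\ge128$ and $k\ge8\log_2n$, consider all teachers, all finite alphabets, and all targets with at most $n$ residuals that are accepted by an NFA with at most $k$ states. The maximum number of EQs asked by NL\* is $\Theta(n\min\{n,k^2\})$. The same holds when $k$ bounds the number of states of the canonical RFA.*

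## 6 Concluding Remarks

The gap between the deterministic and residual EQ bounds for finite automata, tabulated in [5], is real even over two letters and for the most helpful teacher. The advantage of NL\* seen in experiments [2, 4] therefore depends on the targets used. On the other hand, its overhead over the bound $n$ for L\* is at most a factor of $O(k^2)$. This factor is polylogarithmic in $n$ when non-determinism saves exponentially many states.

Two questions remain open. The first is whether Theorem 3 holds over a fixed alphabet. The second is whether the whole bound $O(n^4\mathcal E)$ of [5, 6] is attained. Corollary 1 settles only its factor for table extensions.
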